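\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,xcolor,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\one}{\mathbf{1}}

\title{Global controllability of the coagulation-fragmentation equation\\ with sublinear break-up by size-dependent controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which size distributions a coagulation-fragmentation system can produce when its coagulation kernel is multiplied by a nonnegative control that depends on time and on the total size of the colliding pair. Fragmentation is uncontrolled and of power-law type, with rate $x^\lambda$, $0<\lambda<1$. The kernel is strictly positive and satisfies a H\"older condition, and only the sign of the control is prescribed. Within an explicit class of regular densities, we prove that a target $g$ can be reached exactly from $\fin$ if and only if the two have the same mass and $\fin(x)\le Ce^{Cx^\lambda}g(x)$ for some $C$. The target need not be an equilibrium or lie near a given trajectory. The exact controls may be unbounded near size zero and, for targets of unbounded support, near the final time. With bounded controls, every density of finite number and mass can be steered arbitrarily close to every other one of the same mass. For kernels of at most bilinear growth, this is impossible with controls that depend on time only. We also estimate the minimal control time. The proofs rest on a Volterra equation with nonnegative kernel that recovers the control from the trajectory.
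\end{abstract}

\section{Introduction}

A population of clusters that merge in pairs and break up spontaneously is described by a number density $f(t,x)$, where $x>0$ is the cluster size. It obeys $\partial_tf=\C f+\F f$, with
\begin{align*}
\C f(x)&=\frac12\int_0^xK(y,x-y)f(y)f(x-y)\,dy-f(x)\int_0^\infty K(x,y)f(y)\,dy,\\
\F f(x)&=-\alpha(x)f(x)+\int_x^\infty\alpha(y)b(x,y)f(y)\,dy .
\end{align*}
The coefficients are the coagulation kernel $K$, the break-up rate $\alpha$ and the daughter distribution $b$. We refer to \cite{BLL} for the history of the model and its well-posedness theory.

\subsection{Motivations}

In aerosol treatment and in polymer production, the size distribution is the quantity one wants to design. Sartor \cite{Sartor} recently developed an optimal control theory in which $K$ is multiplied by a scalar function of time. That theory shows that optimal controls exist and gives conditions they satisfy. It does not say which distributions can be produced. The concluding section of \cite{Sartor}, in item (c), proposes actuators that depend on the total size of the colliding pair and raises the question of their controllability.

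Such an actuator has two limitations. It can only merge particles, so it acts in one direction. It also cannot choose which particles merge: producing the size $s$ consumes particles of all smaller sizes, in proportions dictated by the current state. We show that, among regular densities, the only obstructions are nevertheless the mass and the decay of the tail.

\subsection{The controllability problem}

A \emph{control} is a measurable function $u\colon(0,T)\times(0,\infty)\to[0,\infty)$. Let $\C_u$ be the coagulation operator with kernel $u(t,x+y)K(x,y)$. We study
\begin{equation}\label{eq:cf}
\partial_tf=\C_uf+\F f,\qquad f(0)=\fin .
\end{equation}
A density $g$ is \emph{reachable} from $\fin$ at time $T$ if $f(T)=g$ for some control and some solution of \eqref{eq:cf}. It is \emph{reachable} if this holds for some $T>0$.

Unlike \cite{Sartor}, we do not confine $u$ to a fixed interval $[u_{\min},u_{\max}]$ with $u_{\min}>0$. Such a constraint is in general incompatible with global controllability; see Remark~\ref{rem:box}.

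\subsection{Contributions and related work}

\subsubsection{Related work}

The closest work is \cite{Sartor}. It proves existence and stability of optimal scalar controls and, for bounded kernels, a minimum principle. Das \cite{Das} optimises the initial datum of the linear fragmentation equation so as to approach a prescribed final state. In chemical engineering, controllability of population balances of transport type was studied by Semino and Ray \cite{SR}.

Controllability under sign constraints, and the waiting time that they cause, have been studied for heat equations \cite{LTZ,PZ} and for linear structured populations \cite{MTZ,SB}. The targets there are steady states or trajectories. For multiplicative controls, the theorem of Ball, Marsden and Slemrod \cite{BMS} is the classical obstruction to exact controllability by a scalar input. Distributed multiplicative controls, on the other hand, can steer the densities of linear advection-diffusion equations \cite{EKKB}. The idea of prescribing a trajectory and then solving for the control is that of flatness \cite{FLMR}. Here the difficulty is to find a trajectory whose control is nonnegative.

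We know of no earlier exact or approximate controllability theorem for the full size distribution of a nonlinear coagulation-fragmentation equation.

\subsubsection{Main contributions}

All results are proved under Assumptions H of Section~\ref{sec:setting}. These require power-law fragmentation with exponent $\lambda\in(0,1)$ and a strictly positive kernel with a H\"older bound.

\begin{enumerate}
\item \textbf{Global exact controllability.} For regular densities with regular tails (Definition~\ref{def:regular}), $g$ is reachable from $\fin$ if and only if the masses agree and $\fin\le Ce^{Cx^\lambda}g$; see Theorems~\ref{thm:exact} and~\ref{thm:iff}. For example, under binary break-up, any two positive Lipschitz densities on $[0,L]$ with the same mass can be steered exactly to one another. The controls may be unbounded, but they determine the solution uniquely.

\item \textbf{A positivity criterion.} The equation that determines the control from a trajectory has a source term that changes sign. We combine it with the balance of mass flux and obtain a Volterra equation whose kernel is nonnegative for regular densities. This gives an explicit sufficient condition for $u\ge0$; see Proposition~\ref{prop:inversion}.

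\item \textbf{Approximate controllability for all data.} Bounded controls steer any density of finite number and mass arbitrarily close to any other of the same mass; see Theorem~\ref{thm:approx}. For kernels of at most bilinear growth, scalar controls cannot do this, whatever their amplitude and duration; see Proposition~\ref{prop:scalar}.

\item \textbf{Minimal time.} We give an explicit lower bound on the control time. For regular data, and targets with a stretched exponential lower bound, the time needed to produce the target rescaled to size $\varepsilon$ is of exact order $\varepsilon^{-\lambda}$; see Theorem~\ref{thm:time}.
\end{enumerate}

\section{The controlled coagulation-fragmentation equation}\label{sec:setting}

\subsection{Functional setting and standing assumptions}

Let $X_0=L^1(0,\infty)$ and $X_{0,1}=L^1((0,\infty),(1+x)\,dx)$, with norms $\|\cdot\|_0$ and $\|\cdot\|_{0,1}$. Let $X_{0,1}^+$ be the cone of nonnegative elements of $X_{0,1}$. We write $\langle\varphi,f\rangle=\int_0^\infty\varphi f\,dx$. The number and the mass of $f$ are $M_0(f)=\langle1,f\rangle$ and $M_1(f)=\langle x,f\rangle$.

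\begin{mdframed}[frametitle={Assumptions H}]
\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=*]
\item $K$ is symmetric, continuous and strictly positive on $[0,\infty)^2$.
\item There is $A>0$ such that $K(x,y+z)\le e^{Az^\lambda}K(x+z,y)$ for all $x,y,z\ge0$ with $x+z\le1$.
\item $\alpha(x)=\alpha_0x^\lambda$ with $\alpha_0>0$ and $0<\lambda<1$.
\item $b(x,y)=(2+\nu)x^\nu y^{-1-\nu}\one_{(0,y)}(x)$ with $-1<\nu\le0$.
\end{enumerate}
\end{mdframed}

\begin{remark}
The fragmentation coefficients are those of \cite{Sartor}, and $\nu=0$ is binary break-up. Assumptions (H1) and (H2) hold whenever $\log K$ is symmetric and Lipschitz. In particular, they hold for $K=K_0(1+x)^\mu(1+y)^\mu$ with any $K_0>0$ and $\mu\ge0$. They exclude kernels that vanish or blow up on the axes, such as the Brownian kernel.
\end{remark}

By rescaling time and the control we take $\alpha_0=1$. We set $\sigma=2+\nu$ and $m=\sigma/\lambda>1$. Constants may depend on $K,\lambda,\nu$ without mention. For $f\in X_{0,1}^+$ define
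\[
P_f(x)=\int_0^xyf\,dy,\qquad Q_f(x)=\int_x^\infty yf\,dy,\qquad
\Lambda_f(x)=\int_x^\infty y^{\lambda-1-\nu}f\,dy,\qquad f^\flat(x)=x^{-\nu}f(x).
\]
Then $\F f=-x^\lambda f+\sigma x^\nu\Lambda_f$, and $\F$ is bounded from $X_{0,1}$ to $X_0$. Fubini's theorem gives
\begin{equation}\label{eq:fragflux}
\int_0^xy\,\F f(y)\,dy=x^\sigma\Lambda_f(x)\le x^\lambda Q_f(x).
\end{equation}

\subsection{The notion of solution}

\begin{definition}
A \emph{solution} of \eqref{eq:cf} is a function $f\in C([0,T],X_{0,1}^+)$ of constant mass such that
\begin{equation}\label{eq:collisions}
\int_0^T\!\!\iint u(t,x+y)K(x,y)f(t,x)f(t,y)\,dx\,dy\,dt<\infty
\end{equation}
and $f(t)=\fin+\int_0^t(\C_uf+\F f)$ in $X_0$ for every $t\in[0,T]$.
\end{definition}

Write $\Delta\varphi(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y)$. For bounded $\varphi$, every solution satisfies
\begin{equation}\label{eq:weak}
\frac d{dt}\langle\varphi,f\rangle=\frac12\iint uK\,\Delta\varphi\,f(x)f(y)\,dx\,dy+\langle\varphi,\F f\rangle .
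\end{equation}
The choices $\varphi=1$ and $\varphi(y)=y\one_{(0,x]}(y)$ yield
\begin{gather}
\frac d{dt}M_0(f)+\frac12\iint uKf(x)f(y)\,dx\,dy=\frac{\langle x^\lambda,f\rangle}{1+\nu}\le\frac{M_0(f)+M_1(f)}{1+\nu},\label{eq:number}\\
\partial_tP_f(x)\le x^\sigma\Lambda_f(x).\label{eq:below}
\end{gather}
Equality holds in \eqref{eq:below} if $u(t,s)=0$ for $s>x$. By \eqref{eq:number} and Gr\"onwall's lemma, the integral in \eqref{eq:collisions} is bounded in terms of $T$ and $\|\fin\|_{0,1}$ only.

\subsection{Existence, uniqueness and stability}

For $u=0$ and any $\fin\in X_{0,1}^+$, a mass-conserving solution is given by the formula of McGrady and Ziff \cite{MZ}; see also \cite{BLL}. We call it the \emph{free flow}:
\begin{equation}\label{eq:free}
\begin{gathered}
h(t,x)=x^\nu e^{-tx^\lambda}\psi(t,x),\qquad \psi(t,x)=\fin^\flat(x)+H(t,x),\\
H(t,x)=\sigma t\int_x^\infty\Psi\bigl(t(y^\lambda-x^\lambda)\bigr)y^{\lambda-1-\nu}\fin(y)\,dy ,
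\end{gathered}
\end{equation}
where $\Psi(z)={}_1F_1(1-m;2;-z)$. By \cite[Chapter 13]{NIST}, we have $\Psi(z)=e^{-z}{}_1F_1(1+m;2;z)$ and $\Psi'(z)=\frac{m-1}2e^{-z}{}_1F_1(1+m;3;z)$, and
\begin{equation}\label{eq:Psi}
0<\Psi'\le m\Psi\quad\text{on }[0,\infty),\qquad \Psi(z)\sim\frac{z^{m-1}}{\Gamma(m+1)}\quad\text{as }z\to\infty .
\end{equation}
Hence $\Psi(z)$ is comparable to $(1+z)^{m-1}$, the function $H(t,\cdot)$ is nonincreasing, and
\begin{equation}\label{eq:Hbound}
H(t,x)\le Ct^m\bigl(\Lambda_{\fin}(x)+Q_{\fin}(x)\bigr)\qquad(t\ge1).
\end{equation}

A solution also exists whenever $u$ is bounded and vanishes for $s>R$. Indeed, set $f=h$ on $(R,\infty)$. What remains is an ordinary differential equation in $L^1(0,R)$ with a locally Lipschitz right-hand side. It preserves nonnegativity and the total mass, and \eqref{eq:number} excludes blow-up.

Our exact controls may be singular, so we need a uniqueness result adapted to them. The \emph{collision frequency} of a particle of size $x$ is
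\[
\ell(t,x)=\int_0^\infty u(t,x+y)K(x,y)f(t,y)\,dy .
\]
We call a control and a corresponding solution a \emph{tame pair} on $[0,T']$ if, on that time interval, $\ell$ is bounded and $u$ vanishes for $s$ larger than some $R<\infty$. The next lemma is a variant of the classical sign-function estimate; compare \cite{Norris}.

\begin{lemma}\label{lem:stability}
Let $(u,f)$ be tame on $[0,T']$. There is $C$ such that every solution $\tilde f$, with any initial datum and any control $0\le\tilde u\le u$, satisfies
\[
\sup_{t\le T'}\|f(t)-\tilde f(t)\|_{0,1}\le C\Bigl(\|f(0)-\tilde f(0)\|_{0,1}+\int_0^{T'}\!\!\iint(u-\tilde u)Kf(x)f(y)\,dx\,dy\,dt\Bigr).
\]
In particular, $f$ is the only solution on $[0,T']$ with control $u$ and datum $f(0)$.
\end{lemma}

\begin{proof}
Let $w=f-\tilde f$, $\omega=\operatorname{sign}w$, $n>R$ and $\varphi=(1+x)\one_{(0,n]}\,\omega$. The time derivative of $\int_0^n(1+x)|w|\,dx$ is
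\[
\langle\varphi,\C_{\tilde u}f-\C_{\tilde u}\tilde f\rangle+\langle\varphi,\C_{u-\tilde u}f\rangle+\langle\varphi,\F w\rangle .
\]
Since $f+\tilde f=2\min\{f,\tilde f\}+|w|$, symmetrisation shows that the first term equals
\[
\iint\tilde uK\,\omega(x)\Delta\varphi\,|w(x)|\min\{f,\tilde f\}(y)\,dx\,dy
+\frac14\iint\tilde uK\bigl(\omega(x)+\omega(y)\bigr)\Delta\varphi\,|w(x)||w(y)|\,dx\,dy .
\]
Both integrals converge absolutely for a.e.\ $t$, by \eqref{eq:collisions} and the bound on $\ell$. The second integrand vanishes when the two signs are opposite. It is nonpositive when they agree, because $1+x$ is subadditive. In the first integral, $\omega(x)\Delta\varphi\le1+2R$ wherever $\tilde u\neq0$. So the first term is at most $(1+2R)\sup\ell\,\|w\|_0$.

The second term is at most $\frac32(1+R)\iint(u-\tilde u)Kf(x)f(y)\,dx\,dy$. By \eqref{eq:fragflux}, the third is at most
\[
\int_0^n(1+x)\F|w|\,dx\le C\|w\|_{0,1}+n^\sigma\Lambda_f(n)+n^\sigma\Lambda_{\tilde f}(n).
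\]
Equality in \eqref{eq:below} and conservation of mass give $\int_0^{T'}n^\sigma\Lambda_f(n)\,dt\le Q_{f(0)}(n)\to0$, and likewise for $\tilde f$. Integrate in time, let $n\to\infty$ and apply Gr\"onwall's lemma.
\end{proof}

\section{Exact controllability}

We first specify the densities to which the exact results apply.

\begin{definition}\label{def:regular}
A density $f\in X_{0,1}^+$ is \emph{regular} if $f^\flat$ has a limit $f^\flat(0)\in(0,\infty)$ at the origin and, for some $A>0$:
\begin{enumerate}[label=\textbf{(R\arabic*)},leftmargin=*]
\item $f^\flat(y)\le e^{A(y-x)^\lambda}f^\flat(x)$ whenever $0\le x<y\le x+1$;
\item $|\log f^\flat(x)-\log f^\flat(0)|\le Ax^\lambda$ for all sufficiently small $x$.
\end{enumerate}
After a change at one point, a regular density is positive exactly on an interval $(0,L_f)$, with $L_f\le\infty$. It has a \emph{regular tail} if either $L_f<\infty$ and $\inf_{(0,L_f)}f^\flat>0$, or $L_f=\infty$ and $\log\bigl(f(x)/Q_f(x)\bigr)=O(x^\lambda)$ as $x\to\infty$.
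\end{definition}

By (R1), $f^\flat$ has a positive lower bound on each compact subset of $[0,L_f)$. It is also bounded above, since $f^\flat(x)\le e^A\int_{x-1}^xf^\flat\le e^AM_1(f)$ for $x\ge2$.

Condition (R1) only limits how fast $f^\flat$ increases. It allows many modes, downward jumps and arbitrarily fast decay. For instance, $f$ is regular with a regular tail if $f^\flat$ is any of the following:
\begin{itemize}
\item a positive $\lambda$-H\"older function on $[0,L]$, extended by zero;
\item a finite positive combination of Gaussians;
\item $e^{-x^\beta}$ with $\beta\ge\lambda$, or $(1+x)^{-\beta}$ with $\beta>\sigma$.
\end{itemize}

\begin{mdframed}[backgroundcolor=blue!5]
\begin{theorem}[Global exact controllability]\label{thm:exact}
Under Assumptions H, let $\fin$ and $g$ be regular densities of the same mass. Suppose that, for some $C>0$,
\begin{equation}\label{eq:tail}
\fin(x)+Q_{\fin}(x)\le Ce^{Cx^\lambda}g(x)\qquad\text{for all }x>0 .
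\end{equation}
Then, for every sufficiently large $T$, there is a control $u\ge0$ for which \eqref{eq:cf} has exactly one solution on $[0,T]$, and this solution satisfies $f(T)=g$.

For every $T'<T$, the pair $(u,f)$ is tame on $[0,T']$ and $u(t,s)\le C_{T'}s^{-1-\nu}$ there. If $L_g<\infty$, this also holds for $T'=T$, and $u$ vanishes for $s>L_g$.
\end{theorem}
\end{mdframed}

\begin{mdframed}[backgroundcolor=blue!5]
\begin{theorem}[Characterisation of reachability]\label{thm:iff}
Under Assumptions H, let $\fin$ and $g$ be regular densities with regular tails. Then $g$ is reachable from $\fin$ if and only if $M_1(g)=M_1(\fin)$ and, for some $C>0$,
\begin{equation}\label{eq:iff}
\fin(x)\le Ce^{Cx^\lambda}g(x)\qquad\text{for all }x>0 .
\end{equation}
\end{theorem}
\end{mdframed}

\begin{remark}
In the test case of \cite{Sartor}, $\nu=0$, $\lambda=1/2$, the initial datum is a Gaussian restricted to $[0,25]$, and the kernel $\frac1{20}(1+x)^{1/4}(1+y)^{1/4}$ is cut off at $x+y=25$. Controls that vanish for $s>25$ do not see this cut-off. Theorem~\ref{thm:exact} therefore shows that, with a size-dependent control, every positive Lipschitz density on $[0,25]$ of the correct mass is reachable in that model.
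\end{remark}

The proof has three parts.
\begin{enumerate}
\item \textbf{Section~\ref{sec:inversion}} gives conditions under which a prescribed rate of change is produced by a nonnegative control.
\item \textbf{Section~\ref{sec:free}} describes the state after a long period of free fragmentation.
\item \textbf{Section~\ref{sec:path}} joins this state to the target along a fast path that meets those conditions.
\end{enumerate}

\subsection{Nonnegative inversion of the coagulation operator}\label{sec:inversion}

Time is fixed in this subsection. Given $f$, set
\[
G(s)=\frac12\int_0^sK(y,s-y)f(y)f(s-y)\,dy,\qquad k(x,s)=K(x,s-x)f(s-x)\quad(0<x<s).
\]
Then $\C_uf=uG-f\ell$, with $\ell(x)=\int_x^\infty k(x,s)u(s)\,ds$. By symmetry of $K$,
\begin{equation}\label{eq:sym}
sG(s)=\int_0^syf(y)k(y,s)\,dy .
\end{equation}
For a function $q$, define its mass average below $x$ and an operator $\D$ by
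\[
\bar q(x)=\frac1{P_f(x)}\int_0^xq(y)\,yf(y)\,dy,\qquad \D q(x)=q(x)-e^{-2Ax^\lambda}\bar q(x).
\]
Both depend on $f$ and are linear in $q$. We write $\bar k(x,s)$ for the average of $k(\cdot,s)$.

\begin{proposition}\label{prop:inversion}
Let $0<a\le1$, $a\le R<\infty$, and let (H2) hold with constant $A$. Let $f\in X_{0,1}^+$ be positive on $(0,R)$, let $r$ be measurable on $(0,R)$, and put $q=r/f$. Assume that:
\begin{enumerate}[label=(\alph*)]
\item for some $B$, we have $f^\flat\le B$, $|r|\le Bx^\nu$ and $G\ge x^{1+2\nu}/B$ on $(0,R)$, and $f^\flat\ge1/B$ on $(0,a)$;
\item $f^\flat(y)\le e^{A(y-x)^\lambda}f^\flat(x)$ whenever $0<x<y<R$ and $y-x\le a$;
\item $\int_0^Rxr\,dx=0$;
\item $r\ge0$ on $[a,R)$ and $\D q\ge0$ on $(0,a)$.
\end{enumerate}
Then there is $u\ge0$, vanishing on $[R,\infty)$, such that $\C_uf=r\one_{(0,R)}$. Moreover, $u(s)\le Cs^{-1-\nu}$ and $\ell\le C$, with $C=C(a,R,B)$. If $f$ and $r$ depend measurably on a parameter, so does $u$.
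\end{proposition}

\begin{proof}
\textbf{Existence.} The equation to be solved is
\begin{equation}\label{eq:volterra}
u(x)G(x)=r(x)+f(x)\int_x^Rk(x,s)u(s)\,ds,\qquad0<x<R .
\end{equation}
On each $[\delta,R)$ with $\delta>0$, division by $G$ gives a Volterra equation with bounded source and with kernel at most $C_\delta(s-x)^\nu$. As $\nu>-1$, its Neumann series converges uniformly to the unique bounded solution. This defines $u$ and gives the measurable dependence. It also shows that $0\le u\le C$ on $[a,R)$.

\textbf{Sign.} Let $x<a$. Multiply \eqref{eq:volterra} by the size variable and integrate over $(x,R)$. By \eqref{eq:sym},
\[
\int_x^Ryr(y)\,dy=\int_x^Ru(s)\Bigl(sG(s)-\int_x^syf(y)k(y,s)\,dy\Bigr)ds=P_f(x)\int_x^R\bar k(x,s)u(s)\,ds .
\]
By (c), the left-hand side equals $-P_f(x)\bar q(x)$. Hence
\begin{equation}\label{eq:flux}
0=\bar q(x)+\int_x^R\bar k(x,s)u(s)\,ds .
\end{equation}
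Divide \eqref{eq:volterra} by $f(x)$ and subtract $e^{-2Ax^\lambda}$ times \eqref{eq:flux}. We obtain the key identity
\begin{equation}\label{eq:key}
\frac{G(x)}{f(x)}\,u(x)=\D q(x)+\int_x^R\bigl(k(x,s)-e^{-2Ax^\lambda}\bar k(x,s)\bigr)u(s)\,ds .
\end{equation}
For $0<y<x<s$, assumptions (H2) and (b), together with $(s-y)^\nu\le(s-x)^\nu$, give $k(y,s)\le e^{2Ax^\lambda}k(x,s)$. The kernel in \eqref{eq:key} therefore lies between $0$ and $k(x,s)$. On $[\delta,a)$, regard the integral over $[a,R)$ as part of the source. Then \eqref{eq:key} is a Volterra equation with nonnegative source and kernel. Its unique bounded solution is the sum of its Neumann series, so $u\ge0$.

\textbf{Bounds.} For $x<s<a$ we have $\bar k(x,s)\ge cs^\nu$ and $|\bar q(x)|\le B^2$. Letting $x\to0$ in \eqref{eq:flux}, and using the bound on $[a,R)$, gives $\int_0^Rs^\nu u(s)\,ds\le C$. Let $U(x)=\sup_{s\ge x}s^{1+\nu}u(s)$, which is finite for $x>0$. For $0<\eta<1$, splitting the integral at $s=(1+\eta)x$ gives
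\[
\ell(x)\le C\int_x^R(s-x)^\nu u(s)\,ds\le C\eta^{1+\nu}U(x)+C\eta^\nu .
\]
By \eqref{eq:volterra} and (a), $x^{1+\nu}u(x)\le B^2(1+\ell(x))$. Since $U$ is nonincreasing, $U(x)\le C\eta^{1+\nu}U(x)+C\eta^\nu$. A small fixed $\eta$ now bounds $U$, and hence $\ell$.
\end{proof}

\begin{remark}
If $r=\partial_tf$, then $q-\bar q=\partial_t\log(xf/P_f)$. Up to the exponential correction, $\D q\ge0$ thus says that the mass distribution increases in the reversed hazard rate order \cite{SS}.
\end{remark}

The following estimates will be used to check condition (d). Set $\kappa=(1-2^{-\lambda})/(4e)$.

\begin{lemma}\label{lem:D}
Let $f\in X_{0,1}^+$ be positive on $(0,a)$ and satisfy (b) there, with $Aa^\lambda\le1$. Then, on $(0,a)$:
\begin{enumerate}[label=(\roman*)]
\item $\D q\ge q-\bar q-2Ax^\lambda\sup_{(0,a)}|q|$ for every bounded $q$;
\item the function $q(x)=x^\lambda$ satisfies $q-\bar q\ge\kappa x^\lambda$;
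\item if $1/B\le f^\flat\le B$ and $|f^\flat(x)-f^\flat(0)|\le Bx^\lambda$ on $(0,a)$, and $M_1(f)\le B$, then $|\F f/f|\le C$ and $|\D(\F f/f)|\le Cx^\lambda$, with $C=C(A,a,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $0\le1-e^{-2Ax^\lambda}\le2Ax^\lambda$. For (ii), the inequality $f^\flat(y)\le ef^\flat(y/2)$ gives $P_f(x)\le4eP_f(x/2)$. It remains to use $x^\lambda-y^\lambda\ge(1-2^{-\lambda})x^\lambda$ for $y\le x/2$.

For (iii), write $\F f/f=-x^\lambda+\sigma\Lambda_f/f^\flat$, where $\Lambda_f(x)=\Lambda_f(a)+\int_x^ay^{\lambda-1}f^\flat\,dy$ and $\Lambda_f(a)\le a^{\lambda-\sigma}B$. Thus $\F f/f$ is a bounded constant plus $O(x^\lambda)$. The operator $\D$ maps both parts to $O(x^\lambda)$.
\end{proof}

\subsection{The free flow of a regular density}\label{sec:free}

\begin{lemma}\label{lem:free}
Let $\fin$ be regular and fix $0<a_0<\min\{1,L_{\fin}\}$. There is $\Omega\ge0$ such that, for all $t\ge1$:
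\begin{enumerate}[label=(\roman*)]
\item every inequality (R1) satisfied by $\fin^\flat$ is satisfied, with the same constant, by $\psi(t,\cdot)$ and by $h(t)^\flat$;
\item $\psi(t,x)\le e^{\Omega/2}t^m$ for all $x$, and $\psi(t,x)\ge e^{-\Omega/2}t^m$ for $x\le a_0$;
\item $\psi(t,x)=\psi(t,0)+O(x^\lambda)$ on $(0,a_0]$, locally uniformly in $t$;
\item $h(t,x)\le C_at^me^{-tx^\lambda}\bigl(\fin(x)+Q_{\fin}(x)\bigr)$ for $x\ge a>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $H(t,\cdot)$ and $e^{-tx^\lambda}$ are nonnegative and nonincreasing. Since $\fin^\flat$ is bounded, $\Lambda_{\fin}(0)$ is finite, and \eqref{eq:Hbound} gives the upper bound in (ii). For the lower bound, fix $a_1\in(a_0,L_{\fin})$, restrict the integral in \eqref{eq:free} to $y>a_1$, and use $\Psi(z)\ge cz^{m-1}$. By \eqref{eq:Psi},
\[
0\le H(t,0)-H(t,x)\le\sigma t\Psi(t)\int_0^xy^{\lambda-1}\fin^\flat\,dy+mtx^\lambda H(t,0)\qquad(x\le1).
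\]
Together with (R2), this proves (iii). Part (iv) follows from \eqref{eq:Hbound} and \eqref{eq:fragflux}.
\end{proof}

\subsection{Construction of the trajectory}\label{sec:path}

Let $\fin$ and $g$ be regular with common mass $\rho$, and let $a_0,\Omega$ be as in Lemma~\ref{lem:free}. We call a pair $(A,a)$ \emph{admissible} if:
\begin{itemize}
\item $0<a\le a_0$, $a<L_g$ and $Aa^\lambda\le\kappa/4$;
\item (H2) holds with constant $A$, and both densities satisfy (R1) with constant $A$ for $y-x\le a$;
\item $g$ satisfies (R2) with constant $A$ on $(0,a]$.
\end{itemize}
Such pairs exist: take $A$ large and then $a$ small. On $(0,a)$ we use the profiles
\[
g_\theta(x)=g(x)\exp\bigl(\theta(1-(x/a)^\lambda)\bigr),\qquad\M(\theta)=\int_0^axg_\theta\,dx,\qquad\theta\ge0 .
\]
They serve as a reservoir of small particles. The function $\M$ is smooth, increasing and unbounded, with $\M(0)=P_g(a)<\rho$. Let $\Theta=\M^{-1}(\rho)$. On $[0,\Theta]$ we have
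\begin{equation}\label{eq:Mprime}
0<\M'(0)\le\M'\le\rho .
\end{equation}

\begin{proposition}\label{prop:steer}
Let $(A,a)$ be admissible, and let $T\ge2$ satisfy
\begin{align}
&h(t)\le g/2\quad\text{on }[a,\infty)\text{ for all }t\in[T-1,T],\tag{C1}\label{C1}\\
&\kappa(T-1)a^\lambda\ge4\Theta+2\Omega+6.\tag{C2}\label{C2}
\end{align}
Then all the conclusions of Theorem~\ref{thm:exact} hold for this $T$.
\end{proposition}

\begin{proof}
Let $\tau\in(0,1/2]$ be small, and set $t_1=T-2\tau$ and $t_2=T-\tau$. On $[0,t_1]$ take $u=0$ and $f=h$.

On $[t_1,T)$ we shall prescribe a path $f(t)$ of mass $\rho$ that agrees with $h(t)$ on $[R,\infty)$, where $R=R(t)$ is piecewise constant. Put
\[
r=\partial_tf-\F f .
\]
Since $\F f(x)$ involves only sizes at least $x$, we have $r=0$ on $[R,\infty)$. Also, $P_f(R)=P_h(R)$ and $\Lambda_f(R)=\Lambda_h(R)$. By \eqref{eq:fragflux},
\begin{equation}\label{eq:zeromass}
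\int_0^Rxr\,dx=\partial_tP_h(R)-R^\sigma\Lambda_h(R)=0 .
\end{equation}
So condition (c) of Proposition~\ref{prop:inversion} is automatic, and we must check (a), (b) and (d).

\medskip
\textbf{Step 1: shaping the reservoir.} By \eqref{C1}, $P_{h(t)}(a)\in[\M(0),\rho]$ for $t\in[T-1,T]$. Define $\theta_2=\M^{-1}(P_{h(t_2)}(a))\in[0,\Theta]$ and, for $0<x<a$,
\[
p(x)=\log\frac{g_{\theta_2}(x)}{h(t_1,x)}=t_1x^\lambda+\theta_2\bigl(1-(x/a)^\lambda\bigr)+\log g^\flat(x)-\log\psi(t_1,x).
\]
For $t\in[t_1,t_2]$ take $R=a$ and
\[
f(t,x)=c(t)\,h(t_1,x)\exp\Bigl(\frac{t-t_1}\tau\,p(x)\Bigr),\qquad0<x<a,
\]
where $c(t)$ is fixed by $P_{f(t)}(a)=P_{h(t)}(a)$. Then $c(t_1)=c(t_2)=1$, so on $(0,a)$ the path joins $h(t_1)$ to $g_{\theta_2}$.

Both endpoints satisfy (b), and hence so does every multiple of a weighted geometric mean of them. By Lemma~\ref{lem:free} and (R2), the hypotheses of Lemma~\ref{lem:D}(iii) hold along the path, with a constant independent of $t$ and $\tau$. Differentiating the condition that defines $c$ gives
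\[
\frac{\partial_tf}f=\frac{p-\bar p(a)}\tau+\beta(t),\qquad\beta(t)=\frac{a^\sigma\Lambda_{h(t)}(a)}{P_{h(t)}(a)}\ge0 ,
\]
where averages are taken with respect to $f(t)$. Since $p$ and $\beta$ are bounded, (a) holds uniformly in $t$ for each fixed $\tau$.

We turn to (d). For $0<y<x<a$, condition (R2) for $g$ and Lemma~\ref{lem:free}(i) give
\[
p(x)-p(y)\ge t_1(x^\lambda-y^\lambda)-\Theta(x/a)^\lambda-3Ax^\lambda .
\]
By Lemma~\ref{lem:free}(ii), the oscillation of $p$ on $(0,a)$ is at most $t_1a^\lambda+\Theta+\Omega+1$. Lemma~\ref{lem:D}(i)--(ii), the bound $Aa^\lambda\le\kappa/4$ and \eqref{C2} now yield
\begin{align*}
\D\bigl(p-\bar p(a)\bigr)&\ge(x/a)^\lambda\Bigl[\kappa t_1a^\lambda-\Theta-3Aa^\lambda-2Aa^\lambda\bigl(t_1a^\lambda+\Theta+\Omega+1\bigr)\Bigr]\\
&\ge(x/a)^\lambda\Bigl[\frac\kappa2t_1a^\lambda-2\Theta-\Omega-2\Bigr]\ge(x/a)^\lambda .
\end{align*}
As $\beta$ is a nonnegative constant in $x$, we have $\D\beta\ge0$. Lemma~\ref{lem:D}(iii) therefore gives $\D(r/f)\ge\tau^{-1}(x/a)^\lambda-Cx^\lambda$, with $C$ independent of $\tau$. So (d) holds for small $\tau$.

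\medskip
\textbf{Step 2: emptying the reservoir into the target.} Let $x_j=(3/2)^ja$ and $I_j=[x_j,x_{j+1})$ for $j\ge0$. We claim that $x^\nu\Lambda_g\le C_jg$ on $I_j$. Indeed, iterating (R1) gives $\int_x^{x_{j+1}}y^{\lambda-1}g^\flat\,dy\le C_jg^\flat(x)$. Moreover, either $\Lambda_g(x_{j+1})=0$, or $x_{j+1}<L_g$ and $g^\flat$ has a positive lower bound on $I_j$. This proves the claim. For small $\tau$ we can therefore choose numbers $\tau_j>0$ with
\begin{equation}\label{eq:tauj}
\tau_0=\tau,\qquad\tau_{j+1}\le\tau_j/2,\qquad\tau_j\,\sigma x^\nu\Lambda_g\le g/4\quad\text{on }I_j .
\end{equation}
For $t\in[t_2,T)$ and $x\in I_j$ let $\zeta(t,x)=\bigl(1-(T-t)/\tau_j\bigr)_+$, and define
\[
f(t)=\begin{cases}g_{\theta(t)}&\text{on }(0,a),\\(1-\zeta)h(t)+\zeta g&\text{on }[a,\infty),\end{cases}
\qquad\theta(t)=\M^{-1}\bigl(\rho-Q_{f(t)}(a)\bigr).
\]
By \eqref{C1}, $f\le g$ on $[a,\infty)$. Hence $\theta(t)\in[0,\Theta]$ is well defined, and $f\ge g$ on $(0,a)$. Since $\zeta(t_2,\cdot)=0$, the path continues that of Step 1.

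Let $t\in(t_2,T)$ be different from the times $T-\tau_j$. Let $J$ be the largest index with $\tau_J>T-t$, and take $R=\min\{x_{J+1},L_g\}$. Then $f>0$ on $(0,R)$ and $f=h$ on $[R,\infty)$.

\emph{Condition (a).} For $j<J$ we have $\zeta\ge1/2$ on $I_j$, so $f\ge g/2$ on $(0,x_J)$. If $s<R$, then $2s/3<\min\{x_J,2L_g/3\}$. Consequently
\[
G(s)\ge\frac18\int_{s/3}^{2s/3}K(y,s-y)g(y)g(s-y)\,dy\ge c_Rs^{1+2\nu}.
\]
The derivative of $Q_{f(t)}(a)$ is bounded in terms of $R$ and the finitely many $\tau_j$ with $x_j<R$. By \eqref{eq:Mprime}, so is $\dot\theta$. The other bounds in (a) follow from the definition of $f$. They are uniform in $t$ as long as $R$ stays bounded.

\emph{Condition (b).} It holds within $(0,a)$ because $g_\theta/g$ is nonincreasing. It holds for $x<a\le y$ because $f(x)\ge g(x)$ and $f(y)\le g(y)$. For $a\le x<y$, we have $\zeta(t,y)\le\zeta(t,x)$ and $h\le g$, so
\begin{equation}\label{eq:convex}
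f(t,y)\le(1-\zeta(t,x))\,h(t,y)+\zeta(t,x)\,g(y).
\end{equation}
Thus (b) follows from the same property of $h(t)$ and $g$.

\emph{Condition (d).} By \eqref{eq:convex}, $\F f\le(1-\zeta)\F h+\zeta\F g$ on $[a,\infty)$. Using \eqref{C1} and \eqref{eq:tauj}, we find on $I_j$, $j\le J$, that
\[
r\ge\frac{g-h}{\tau_j}-\zeta\F g\ge\frac g{2\tau_j}-\sigma x^\nu\Lambda_g\ge\frac g{4\tau_j}\ge0 .
\]
By this bound, \eqref{eq:fragflux} and \eqref{eq:zeromass},
\[
\M'(\theta)\dot\theta=\partial_tP_f(a)=-\int_a^Rxr\,dx+a^\sigma\Lambda_f(a)\le-\frac1{4\tau}\int_{I_0}xg\,dx+a^\lambda\rho .
\]
The last integral is positive because $a<L_g$. By \eqref{eq:Mprime}, $-\dot\theta\ge c/\tau$ for small $\tau$, with $c>0$ independent of $t$ and $\tau$. On $(0,a)$ we have $\partial_tf/f=|\dot\theta|\bigl((x/a)^\lambda-1\bigr)$. Lemma~\ref{lem:D} applies uniformly for $\theta\in[0,\Theta]$ and gives
\[
\D(r/f)\ge|\dot\theta|\,(\kappa-2Aa^\lambda)(x/a)^\lambda-Cx^\lambda\ge\frac{c\kappa}{2\tau}(x/a)^\lambda-Cx^\lambda .
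\]
Here $C$ does not depend on $t$, $\tau$ or $J$. So one small $\tau$ ensures (d) throughout this step.

\medskip
\textbf{Step 3: conclusion.} Fix such a $\tau$. Proposition~\ref{prop:inversion} provides a measurable control $u\ge0$ with $\C_uf=r$ for a.e.\ $t\in(t_1,T)$. Thus $f$ solves \eqref{eq:cf} on every $[0,T']$ with $T'<T$. The pair is tame there, and $u\le C_{T'}s^{-1-\nu}$. If $L_g<\infty$, then $R\le L_g$ and these bounds are uniform up to $T$.

As $t\to T$, we have $\zeta\to1$ pointwise. By dominated convergence, $\theta(t)\to0$ and $f(t)\to g$ in $X_{0,1}$. By \eqref{eq:number}, condition \eqref{eq:collisions} holds on all of $(0,T)$. Hence $f$, extended by $f(T)=g$, is a solution on $[0,T]$. Any other solution agrees with it on $[0,T)$ by Lemma~\ref{lem:stability}, and at $T$ by continuity.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:iff}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
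Fix an admissible pair. By Lemma~\ref{lem:free}(iv) and \eqref{eq:tail},
\[
h(t,x)\le C't^me^{-(t-C)a^\lambda}g(x)\qquad\text{for }x\ge a,\ t\ge\max\{1,C\}.
\]
So \eqref{C1} and \eqref{C2} hold for all large $T$, and Proposition~\ref{prop:steer} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
We start with an observation. If $L_{\fin}\le L_g$, then \eqref{eq:tail} holds on every bounded interval. Indeed, its left-hand side is $O(x^\nu)$ there and vanishes for $x\ge L_{\fin}$, while $g^\flat$ has a positive lower bound on bounded subsets of $(0,L_g)$. It then remains to check \eqref{eq:tail} only for large $x$, and only when $L_{\fin}=L_g=\infty$.

Suppose that the masses agree and \eqref{eq:iff} holds. Then $L_{\fin}\le L_g$. If both are infinite, the regular tail gives $Q_{\fin}\le e^{Cx^\lambda}\fin$ for large $x$. Hence \eqref{eq:tail} holds, and $g$ is reachable by Theorem~\ref{thm:exact}.

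Conversely, let $f$ be any solution with $f(T)=g$. The masses agree by definition. By \eqref{eq:below} and \eqref{eq:fragflux}, $\partial_tQ_f(x)\ge-x^\lambda Q_f(x)$. Therefore
\[
Q_{\fin}(x)\le e^{Tx^\lambda}Q_g(x)\qquad\text{for all }x>0,
\]
and in particular $L_{\fin}\le L_g$. If both are infinite, the regular tails give $\fin\le e^{Cx^\lambda}Q_{\fin}$ and $Q_g\le e^{Cx^\lambda}g$ for large $x$. This proves \eqref{eq:tail}, and hence \eqref{eq:iff}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:exact} extends to initial data that vanish at the origin, such as log-normal densities. Suppose that $\fin\in X_{0,1}^+$, that $\fin^\flat$ is $\lambda$-H\"older on $[0,x_*]$ and nonincreasing on $[x_*,\infty)$, and that $Q_{\fin}(x_*)>0$. Then $H(1,\cdot)\ge H(1,x_*)>0$ on $[0,x_*]$, and the proof of Lemma~\ref{lem:free} shows that $h(1)$ is regular. Since $Q_{h(1)}\le Q_{\fin}$, estimate (iv) of that lemma shows that $h(1)$ inherits \eqref{eq:tail}. It is enough to apply the theorem from time $1$.
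\end{remark}

\section{Approximate controllability and minimal time}

The first result of this section needs no regularity, positivity or tail condition on the data.

\begin{mdframed}[backgroundcolor=blue!5]
\begin{theorem}[Global approximate controllability]\label{thm:approx}
Under Assumptions H, let $\fin,g\in X_{0,1}^+$ have the same mass, and let $\varepsilon>0$. There are $T>0$ and a bounded control $u\ge0$ of bounded support whose unique solution satisfies $\|f(T)-g\|_{0,1}<\varepsilon$.
\end{theorem}
\end{mdframed}

For the second result, let $T_{\min}(\fin,g)$ be the infimum of the times at which $g$ is reachable from $\fin$. For a nonzero density set
\[
\mathfrak n(f)=\sup_{x>0}x^{-\lambda}\Bigl(\frac{P_f(x)}{M_1(f)}\Bigr)^{1/m}.
\]
This quantity is positive, and it is finite for regular densities. Recall that $\alpha_0=1$.

\begin{mdframed}[backgroundcolor=blue!5]
\begin{theorem}[Minimal time]\label{thm:time}
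Under Assumptions H, let $\fin,g\in X_{0,1}^+$ have the same positive mass.
\begin{enumerate}[label=(\roman*)]
\item If $\mathfrak n(\fin)<\infty$, then $T_{\min}(\fin,g)\ge\mathfrak n(g)-\mathfrak n(\fin)$.
\item Suppose that $\fin$ and $g$ are regular and that $g(x)\ge cx^\nu e^{-Cx^\lambda}$ on $(0,\infty)$ for some $c,C>0$. Let $g^\varepsilon(x)=\varepsilon^{-2}g(x/\varepsilon)$. There is $D$ such that, for $0<\varepsilon\le1$,
\[
\mathfrak n(g)\,\varepsilon^{-\lambda}-\mathfrak n(\fin)\le T_{\min}(\fin,g^\varepsilon)\le D\varepsilon^{-\lambda}.
\]
\end{enumerate}
\end{theorem}
\end{mdframed}

\subsection{Proof of Theorem~\ref{thm:approx}}

We may assume that the common mass $\rho$ is positive. We pass through the density
\[
E(x)=\frac{\lambda\rho}{\Gamma(m)}\,x^\nu e^{-x^\lambda},
\]
which is regular and has mass $\rho$.

\medskip
\textbf{From $\fin$ to a neighbourhood of $E$.} Fix $n\ge1$ and apply $u=N\one_{(0,2n]}(s)$ for $0\le t\le1$. By \eqref{eq:number},
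\[
N\min_{[0,n]^2}K\int_0^1\Bigl(\int_0^nf(t,x)\,dx\Bigr)^2dt\le C,
\]
with $C$ independent of $N$. For large $N$, the solution therefore passes through a state $f_n$ with $\int_0^nf_n\,dx\le n^{-2}$. As $n\to\infty$, we have $P_{f_n}(n)\to0$ and $M_0(f_n)\to0$.

Now let $f_n$ fragment freely for one unit of time. By \eqref{eq:free}, the result is $h_n=e^{-x^\lambda}(f_n+x^\nu H_n)$, where
\[
H_n(x)=\int_x^\infty\sigma\Psi(y^\lambda-x^\lambda)y^{\lambda-\sigma}\cdot yf_n(y)\,dy .
\]
For fixed $x>0$, the first factor is bounded in $y$, and it tends to $\lambda/\Gamma(m)$ as $y\to\infty$ by \eqref{eq:Psi}. Hence $H_n(x)\to\lambda\rho/\Gamma(m)$. By \eqref{eq:Hbound}, $H_n\le C(\Lambda_{f_n}+\rho)$, and
\[
\int_0^\infty x^\nu\Lambda_{f_n}\,dx=\frac{\langle x^\lambda,f_n\rangle}{1+\nu}\le\frac{M_0(f_n)^{1-\lambda}\rho^\lambda}{1+\nu}\longrightarrow0 .
\]
Since $(1+x)e^{-x^\lambda}$ is bounded, the contributions of $f_n$ and of $(H_n-C\rho)_+$ to $h_n$ tend to zero in $X_{0,1}$. Taking $C\ge\lambda/\Gamma(m)$ and applying dominated convergence to the rest, we obtain $h_n\to E$ in $X_{0,1}$.

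\medskip
\textbf{From a neighbourhood of $E$ to a neighbourhood of $g$.} Choose a nonnegative $g_0\in C_c^\infty(0,\infty)$ of mass $\rho$ and $\eta\in(0,1)$ such that $g_1=(1-\eta)g_0+\eta E$ is within $\varepsilon/3$ of $g$. The function $g_1^\flat$ is positive, locally $\lambda$-H\"older on $[0,\infty)$ and eventually decreasing. So $g_1$ is regular. The pair $(E,g_1)$ satisfies \eqref{eq:tail} because $g_1\ge\eta E$ and $Q_E\le\rho$.

Let $(u,f)$ be the pair from Theorem~\ref{thm:exact} that joins $E$ to $g_1$. Stop it at a time $T'$ before the final time, with $\|f(T')-g_1\|_{0,1}<\varepsilon/3$. On $[0,T']$, the control $\tilde u=u\one_{\{s>\delta\}}$ is bounded and has bounded support. Let $\tilde f$ be its solution with datum $h_n$. By Lemma~\ref{lem:stability} and \eqref{eq:collisions}, $\|\tilde f(T')-f(T')\|_{0,1}<\varepsilon/3$ for small $\delta$ and large $n$.

Concatenating the controls gives a bounded control of bounded support. Its solution forms a tame pair with it and is therefore unique. \qed

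\subsection{Proof of Theorem~\ref{thm:time}}

\textbf{Lower bound.} Let $f$ be any solution of mass $\rho$ with datum $\fin$. For $\delta>0$ set
\[
N_\delta(t)=\sup_{x\ge\delta}\frac{P_{f(t)}(x)}{\rho x^\sigma}\le\delta^{-\sigma}.
\]
For $x\ge\delta$, an integration by parts gives
\[
\Lambda_f(x)=\int_x^\infty y^{\lambda-\sigma}\,dP_f(y)\le\rho(\sigma-\lambda)\int_0^\infty y^{\lambda-\sigma-1}\min\{1,N_\delta y^\sigma\}\,dy=\rho mN_\delta^{1-1/m}.
\]
By \eqref{eq:below}, $N_\delta(t)\le Y(t):=\mathfrak n(\fin)^m+m\int_0^tN_\delta^{1-1/m}$. Then $(Y^{1/m})'\le1$. Letting $\delta\to0$ gives $\mathfrak n(f(t))\le\mathfrak n(\fin)+t$, which proves (i). The lower bound in (ii) follows because $\mathfrak n(g^\varepsilon)=\varepsilon^{-\lambda}\mathfrak n(g)$.

\medskip
\textbf{Upper bound.} Let $(A,a)$ be admissible for $\fin$ and $g$. Then $(A\varepsilon^{-\lambda},\varepsilon a)$ is admissible for $\fin$ and $g^\varepsilon$, with the same $\Theta$ and $\Omega$. Take $T=D\varepsilon^{-\lambda}$ with $D\ge2$, so that $T-1\ge T/2$. Condition \eqref{C2} holds for large $D$, uniformly in $\varepsilon$. For $t\in[T-1,T]$ and $\xi\ge a$, Lemma~\ref{lem:free}(ii) and the identity $\lambda m=2+\nu$ give
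\[
\frac{h(t,\varepsilon\xi)}{g^\varepsilon(\varepsilon\xi)}\le c^{-1}e^{\Omega/2}D^me^{-(D/2-C)\xi^\lambda}.
\]
For large $D$ this is at most $1/2$. So \eqref{C1} holds, and Proposition~\ref{prop:steer} applies. \qed

\subsection{Comparison with scalar controls}

The dependence on size cannot be dropped from Theorem~\ref{thm:approx}: a scalar control cannot concentrate the distribution arbitrarily well around a given size.

\begin{proposition}\label{prop:scalar}
Under Assumptions H, suppose that $K(x,y)\le C(1+x)(1+y)$, and let $\fin\in X_{0,1}^+$ be nonzero. Put $\chi(x)=\min\{x,|x-1|\}$. There is $c_*>0$ such that $\langle\chi,f(t)\rangle\ge c_*$ at all times, for every solution whose control depends on $t$ only. In particular, no density $g$ with $\langle\chi,g\rangle<c_*$ is approximately reachable by such controls.
\end{proposition}

\begin{proof}
Since $\chi-x$ is bounded and mass is conserved, \eqref{eq:weak} gives
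\[
\frac d{dt}\langle\chi,f\rangle=\frac{u(t)}2\iint V(x,y)\,xf(x)\,yf(y)\,dx\,dy+\int_0^\infty W(y)\,yf(y)\,dy,
\]
where $V=K\Delta\chi/(xy)$ and $W(y)=y^{\lambda-1}\bigl(\int_0^y\chi(x)b(x,y)\,dx-\chi(y)\bigr)$.

We have $|\Delta\chi|\le\min\{2x,2y,3\}$, and $\Delta\chi=0$ for $x+y\le1/2$. Hence $V$ is bounded. The function $W$ vanishes for $y\le1/2$ and is $O(y^{\lambda-1})$ at infinity, so it is bounded too. Both are continuous, with $V(1,1)>0$ and $W(1)>0$.

If $\langle\chi,f\rangle\to0$ at fixed mass $\rho$, then $xf\,dx$ converges weakly to $\rho\delta_1$. So there is $c_1>0$ such that both integrals are positive whenever $\langle\chi,f\rangle\le c_1$. We may take $c_*=\min\{c_1,\langle\chi,\fin\rangle\}$.
\end{proof}

\begin{remark}\label{rem:box}
Suppose that $\inf K>0$ and $u\ge u_{\min}>0$. Then \eqref{eq:number} gives $M_0'\le-cM_0^2+C(M_0+M_1)$, so the number of particles is bounded uniformly in time and in the control. Theorems~\ref{thm:exact} and~\ref{thm:approx} therefore fail if a positive lower bound on the control is fixed in advance.
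\end{remark}

\section{Conclusion and perspectives}

Under Assumptions H, a nonnegative actuator that sees only the total size of the colliding pair controls the whole size distribution. Mass is the only obstruction to approximate controllability. Among regular densities with regular tails, mass and the inequality \eqref{eq:iff} are the only obstructions to exact controllability. The protocol is constructive: one lets the particles fragment, shapes the small ones into a reservoir, and empties the reservoir into the target. At each time, the control solves a linear Volterra equation.

The following questions remain open.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Singular and degenerate kernels.} The sign of the kernel in \eqref{eq:key} depends on (H2). The Brownian kernel and the kernels $(xy)^\mu$ require a different argument.
\item \textbf{Bounded exact controls.} We have not determined which targets are exactly reachable with bounded controls, nor the reachable set under fixed box constraints.
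\item \textbf{Rough targets.} Conditions (R1) and (R2) are used in the construction, and we do not claim that they are necessary. Targets with upward jumps are the first case to examine.
\item \textbf{Time-optimal protocols.} Theorem~\ref{thm:time} gives the order of the minimal time for rescaled targets, but not its constant.
\end{enumerate}

\end{document}
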